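# Exactness and Sharp Tightness of the Channelwise Convex Relaxation of Vectorial Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strekalovskiy, Chambolle, and Cremers convexified vectorial energies by lifting each channel to its subgraph. They proved that the relaxation is exact on subgraphs for Lagrangians of the form $f(x,\nabla u)+g(x,u)$. We compute its value on the subgraphs of all $BV$ maps for general lower semicontinuous Lagrangians $h(x,u,\nabla u)$ which are convex and coercive in the gradient and bounded at zero gradient. This yields a criterion for exactness on $W^{1,1}$, which holds for all such Lagrangians with superlinear growth and is also necessary when the recession function is finite and continuous. We then estimate the relaxation away from subgraphs. For separable data terms, thresholding the channels independently increases the energy on average by at most a decoupling constant $\kappa(f)$ of the regularizer. For finite, convex, coercive $f=f(\nabla u)$, this constant is exactly the worst ratio, over all domains and nonnegative separable data terms, between the original and the relaxed minimum. It equals $\sqrt k$ for the isotropic total variation of $k$ channels, and it equals $1$ only for separable regularizers.

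**Key words.** convex relaxation, functional lifting, vectorial total variation, optimality bound, decoupling

**AMS subject classifications.** 49J45, 49M29, 68U10

## 1. Introduction

### 1.1. Vectorial problems

A scalar variational problem which is convex in the gradient can be solved globally by replacing the unknown with the characteristic function of its subgraph [2, 14]. For maps with $k\ge2$ channels there are two main extensions of this construction.

The first works with measures on the full $k$-dimensional range. Agreement with the original energy on graphs of sufficiently regular maps is known there for general convex Lagrangians; see Vogt et al. [17] and Bostelmann, Saier, and Lellmann [5]. Such liftings generally lie below the convex envelope [11] and can have a relaxation gap [10]. With $N$ samples per channel they require $N^k$ unknowns at each point.

The second uses one subgraph per channel, and hence $kN$ primal unknowns. It was developed for separable regularizers in [8] and for coupled ones by Strekalovskiy, Chambolle, and Cremers [16]. The dual fields now see only one channel each, so the results for the full lifting do not apply. This second relaxation is our subject.

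### 1.2. Energy minimization

Let $\Omega\subset\mathbb R^d$ be bounded and open, $k\ge2$, and $\Gamma=[0,1]$. For $u:\Omega\to\Gamma^k$ consider

$$E(u)=\int_\Omega h(x,u,\nabla u)\,dx.\tag{1.1}$$

Two requirements on a relaxation $\mathcal E$ of $E$ are formulated in [16]. It should be *exact*, meaning equal to $E$ on subgraphs, and *tight*, meaning close to the convex envelope.

The main result of that paper [16, Proposition 2.1, Lemmas 2.2 and 2.3] is exactness for $h=f(x,p)+g(x,t)$. There $f$ is continuous, convex, coercive, and vanishes at $p=0$, and $g$ is bounded and lower semicontinuous (l.s.c.). Tightness is assessed in [16] through a posteriori bounds in experiments.

For minimal partitions, Lellmann, Lenzen, and Schnörr [12] proved an a priori bound by randomized rounding. We know of no sharp bound of this kind for the relaxation of [16].

### 1.3. Contributions

We address both requirements in the spatially continuous setting.

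- Under hypothesis (H) below, we give a formula for $\mathcal E$ on the subgraphs of every $BV$ map (Theorem 2.1). No splitting of $h$ is assumed, and $h$ may take the value $+\infty$.
- We deduce a criterion for exactness which involves only the recession function of $h$ (Theorem 2.2). It is sufficient under (H), and necessary if the recession function is finite and continuous. It contains the result of [16] and covers all superlinear Lagrangians satisfying (H).
- For separable data terms we bound the average energy of the thresholded maps by $\kappa\,\mathcal E(v)$, for every relaxed competitor $v$ (Theorem 3.1). The constant $\kappa$ depends only on the regularizer.
- For every finite, convex, coercive regularizer $f(p)$, we show that $\kappa$ is the exact worst case ratio between the two minima (Theorem 3.2). It is also the best constant in the comparison with the convex envelope (Corollary 3.3). Section 4 evaluates it for the usual regularizers.

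The constant $\kappa$ is a version of the correlation gap of Agrawal et al. [1]. The use of independent rounding together with a decoupling inequality is known in combinatorial optimization; the closest work is that of Makarychev and Sviridenko [13]. What is new here is that this constant governs the variational relaxation and is attained for each regularizer in the above class.

## 2. Convex relaxation

### 2.1. Convexification framework

We write $p=(p_1,\dots,p_k)\in\mathbb R^{d\times k}$ and $q:p=\sum_iq_i\cdot p_i$, and $|p|$ is the Euclidean norm. For $I\subset\{1,\dots,k\}$, the matrix $p^I$ is obtained from $p$ by setting the columns outside $I$ to zero. We assume throughout:

**(H)** The function $h:\Omega\times\Gamma^k\times\mathbb R^{d\times k}\to[0,\infty]$ is l.s.c. and convex in $p$. There are $c,M>0$ such that $h(x,t,p)\ge c|p|-M$ and $h(x,t,0)\le M$ everywhere.

Let $h^*$ be the conjugate with respect to $p$, and let

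$$h_\infty(x,t,p)=\lim_{\lambda\to\infty}\frac{h(x,t,\lambda p)}\lambda=\sup_{\lambda>0}\frac{h(x,t,\lambda p)-M}{\lambda}$$

be the recession function. It is l.s.c., sublinear in $p$, and satisfies

$$h_\infty(x,t,p)\ge c|p|,\qquad h(x,t,p+p')\le h(x,t,p)+h_\infty(x,t,p').\tag{2.1}$$

Set $X=C(\Gamma;\mathbb R^d\times\mathbb R)^k$. For $\psi=(\psi_i^x,\psi_i^t)_{i=1}^k\in X$ and $t\in\Gamma^k$, let $\psi^x(t)$ be the matrix with columns $\psi_i^x(t_i)$, and put

$$\ell_\psi(t,p)=\psi^x(t):p-\sum_i\psi_i^t(t_i).$$

Define $\mathcal K_x=\{\psi\in X:\ \ell_\psi\le h(x,\cdot,\cdot)\}$. Equivalently, $\psi\in\mathcal K_x$ if and only if

$$h^*(x,t,\psi^x(t))\le\sum_i\psi_i^t(t_i)\qquad\forall t\in\Gamma^k.\tag{2.2}$$

This set is convex and contains $0$. Let $\mathcal K$ consist of the fields $\phi\in C_c(\Omega;X)$ with $\phi(x)\in\mathcal K_x$ for all $x$.

Let $\mathcal D$ be the set of $v:\Omega\times\mathbb R\to[0,1]^k$ such that each $v_i$ is nonincreasing in $t$, equals $1$ for $t<0$ and $0$ for $t>1$, and has a finite measure as its derivative. The relaxation of [16] is

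$$\mathcal E(v)=\sup_{\phi\in\mathcal K}\ \sum_{i=1}^k\int_{\Omega\times\Gamma}\phi_i\cdot Dv_i,\qquad v\in\mathcal D.\tag{2.3}$$

By Lemma 2.4 below, requiring smoothness of $\phi$, or replacing compact support by boundedness, does not change this value.

For $u\in BV(\Omega;\Gamma^k)$ let $\mathbf 1_{u_i}$ be the characteristic function of $\{u_i(x)>t\}$, and let $\mathbf 1_u=(\mathbf 1_{u_i})_i\in\mathcal D$. We use the notation of [4] for the approximate limit $\tilde u$, the Cantor part $D^cu$, and the jump data $J_u,u^\pm,\nu_u$. The singular part of $Du$ is denoted by $D^\perp u$. For a function $F$ which is sublinear in its last argument, $\int F(\cdot,dm)$ means $\int F(\cdot,dm/d|m|)\,d|m|$.

At $x\in J_u$ define $\mathbb R^d$-valued measures $\mu_i^{u,x}$ on $\Gamma$ by

$$\int\xi\cdot d\mu_i^{u,x}=\int_{u_i^-(x)}^{u_i^+(x)}\xi(t)\cdot\nu_u(x)\,dt.$$

Then

$$\begin{aligned}\sum_i\int\phi_i\cdot D\mathbf 1_{u_i}={}&\int_\Omega\ell_{\phi(x)}(u,\nabla u)\,dx+\int_\Omega\phi^x(x,\tilde u):dD^cu\\&+\int_{J_u}\sum_i\int_\Gamma\phi_i^x(x,\cdot)\cdot d\mu_i^{u,x}\,d\mathcal H^{d-1}.\end{aligned}\tag{2.4}$$

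This is the usual formula for graphs, cf. [2]. For products of a smooth function of $x$ and one of $t$ it is the chain rule [4, Theorem 3.96], and the general case follows by density.

### 2.2. Concrete example: A weighted total variation

Take $k=2$, $h=(1+t_2)|p|$, and $u=(u_1,1)$ with $u_1\in W^{1,1}$. Then $E(u)=2\int|\nabla u_1|\,dx$.

The constraint (2.2) at $t_2=0$ forces $|\phi_1^x|\le1$ everywhere, because $\phi_1^x$ does not depend on $t_2$. The constraint also gives $\phi_1^t+\phi_2^t\ge0$. By (2.4), $\mathcal E(\mathbf 1_u)\le\int|\nabla u_1|\,dx$, so exactness fails. The variation of the first channel is charged at a value of the second channel which $u$ never takes.

### 2.3. The general vectorial case

The following transport problem measures this effect. Let $\pi_i:\Gamma^k\to\Gamma$ be the coordinate projections. For $\mathbb R^d$-valued measures $\mu_1,\dots,\mu_k$ on $\Gamma$ set

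$$\Phi_x(\mu)=\inf\Big\{\int_{\Gamma^k}h_\infty(x,\tau,dm(\tau)):\ (\pi_i)_\#m_i=\mu_i\ \ \forall i\Big\},\tag{2.5}$$

where $m=(m_1,\dots,m_k)$ ranges over the finite $\mathbb R^{d\times k}$-valued measures on $\Gamma^k$. Define

$$\rho(x,t,p)=\Phi_x(p_1\delta_{t_1},\dots,p_k\delta_{t_k}),\qquad\hat h(x,t,p)=\inf_{p'}\big\{h(x,t,p-p')+\rho(x,t,p')\big\}.\tag{2.6}$$

The choice $m=p\,\delta_t$ gives $\rho\le h_\infty$. Also $\hat h\le h$ and $\hat h\le M+\rho$.

**Theorem 2.1.** *Assume (H). For every $u\in BV(\Omega;\Gamma^k)$,*

$$\mathcal E(\mathbf 1_u)=\int_\Omega\hat h(x,u,\nabla u)\,dx+\int_\Omega\rho(x,\tilde u,dD^cu)+\int_{J_u}\Phi_x(\mu^{u,x})\,d\mathcal H^{d-1}.\tag{2.7}$$

**Theorem 2.2.** *Assume (H).*

*(a) If $\rho=h_\infty$, then $\mathcal E(\mathbf 1_u)=E(u)$ for all $u\in W^{1,1}(\Omega;\Gamma^k)$.*

*(b) If $h_\infty$ is finite and continuous and $\rho\ne h_\infty$, then $\mathcal E(\mathbf 1_u)<E(u)<\infty$ for some smooth $u$.*

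*(c) If $h_\infty$ does not depend on $t$, in particular if $h$ is superlinear, then $\rho=h_\infty$, and for all $u\in BV(\Omega;\Gamma^k)$*

$$\mathcal E(\mathbf 1_u)=\int_\Omega h(x,u,\nabla u)\,dx+\int_\Omega h_\infty(x,dD^\perp u).\tag{2.8}$$

*(d) Suppose that $h_\infty(x,t,p^I)\le h_\infty(x,t,p)$ for all $x,t,p,I$. Then $\rho=h_\infty$ if and only if, for each $j$,*

$$h_\infty(x,t,p)\ \text{ is independent of }t_j\text{ whenever }p_j=0.\tag{2.9}$$

The assumption in (d) follows from convexity if $h_\infty$ is even in each column of $p$. After adding a constant to $g$, the Lagrangians treated in [16] fall under (c).

Both theorems rest on the three lemmas of the next two subsections.

#### 2.3.1. Localization of the constraints

**Lemma 2.3.** *Suppose that $q:p\le h_\infty(x,t,p)$ for all $p$, and let $0<\theta<1$. Then $h^*$ is finite and jointly upper semicontinuous at $(x,t,\theta q)$.*

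*Proof.* Let $(x_n,t_n,q_n)\to(x,t,\theta q)$. Since $h^*\ge-M$, we can choose $p_n$ such that $a_n=q_n:p_n-h(x_n,t_n,p_n)$ satisfies $a_n\ge-M-1$ and $\limsup a_n=\limsup h^*(x_n,t_n,q_n)$.

Suppose that $|p_n|\to\infty$ and $p_n/|p_n|\to e$ along a subsequence. For $\lambda>0$ and large $n$, convexity gives

$$h\Big(x_n,t_n,\frac{\lambda p_n}{|p_n|}\Big)\le M+\frac{\lambda}{|p_n|}(q_n:p_n+M+1).$$

Thus $h(x,t,\lambda e)\le M+\lambda\theta\,q:e$, and therefore $c\le h_\infty(x,t,e)\le\theta\,q:e$. This contradicts $q:e\le h_\infty(x,t,e)$.

Hence $(p_n)$ is bounded. For a suitable limit point $p$, lower semicontinuity yields

$$\limsup a_n\le\theta q:p-h(x,t,p).$$

The right-hand side is finite and at most $h^*(x,t,\theta q)$. This proves upper semicontinuity, and the constant sequence gives finiteness. ∎

The next lemma is an interchange of supremum and integral in the manner of Bouchitté and Valadier [6].

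**Lemma 2.4.** *Let $\sigma$ be a finite positive Borel measure on $\Omega$. Let $L_x\in X^*$ be such that $x\mapsto L_x(\psi)$ is Borel for each $\psi$ and $\|L_x\|$ is $\sigma$-integrable. Then*

$$\sup_{\phi\in\mathcal K}\int_\Omega L_x(\phi(x))\,d\sigma=\int_\Omega\sup_{\psi\in\mathcal K_x}L_x(\psi)\,d\sigma,$$

*and smooth fields suffice on the left. The same holds with $\Gamma$ replaced by a finite set.*

*Proof.* Only "$\ge$" needs proof. Fix a dense sequence $\psi^0=0,\psi^1,\dots$ of smooth elements of $X$. Let $U_n$ be the interior of $\{x:\psi^n\in\mathcal K_x\}$. We claim that $\{\psi^n:x\in U_n\}$ is dense in $\mathcal K_x$.

Let $\psi\in\mathcal K_x$ and $0<\theta<1$, and put $\zeta_i=(\theta\psi_i^x,\ \theta\psi_i^t+1-\theta)$. The constraint implies $\psi^x(t):p\le h_\infty(x,t,p)$ for all $t,p$. Since $h^*$ is convex and $h^*(x,t,0)\le0$,

$$h^*(x,t,\zeta^x(t))\le\theta\sum_i\psi_i^t(t_i)<\sum_i\zeta_i^t(t_i).$$

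By Lemma 2.3 and the compactness of $\Gamma^k$, this strict inequality persists for all $t$ when $(x,\zeta)$ is slightly perturbed in $\Omega\times X$. So $x\in U_n$ whenever $\psi^n$ is close enough to $\zeta$. Letting $\theta\to1$ proves the claim.

The integrand on the right is therefore the increasing limit of the nonnegative functions

$$S_N(x)=\max_{0\le n\le N}\chi_{U_n}(x)L_x(\psi^n).$$

Write $S_N=\sum_{n=1}^N\chi_{B_n}L_x(\psi^n)$ with disjoint Borel sets $B_n\subset U_n$. By regularity of the measure $\|L_x\|\sigma$, the functions $\chi_{B_n}$ can be approximated in $L^1(\|L_x\|\sigma)$ by functions $\eta_n\in C_c^\infty(U_n;[0,1])$ with disjoint supports. Then $\phi=\sum_n\eta_n\psi^n$ belongs to $\mathcal K$, and $\int L_x(\phi(x))\,d\sigma$ is arbitrarily close to $\int S_N\,d\sigma$. Monotone convergence concludes the proof. ∎

Disintegrating $Dv$ with respect to $x$, we see that smooth fields suffice in (2.3). After an integration by parts, $\mathcal E$ is thus a supremum of affine functionals which are continuous in $L^1(\Omega\times\Gamma)$.

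#### 2.3.2. The pointwise problem

**Lemma 2.5.** *For all $x,t,p$ and $\mu$,*

$$\sup_{\psi\in\mathcal K_x}\sum_i\int\psi_i^x\cdot d\mu_i=\Phi_x(\mu),\qquad\sup_{\psi\in\mathcal K_x}\ell_\psi(t,p)=\hat h(x,t,p).\tag{2.10}$$

*Proof.* For $\xi\in C(\Gamma;\mathbb R^d)^k$ write $\xi(\tau)=(\xi_i(\tau_i))_i$, and set

$$\mathcal S=\{\xi:\ \xi(\tau):p\le h_\infty(x,\tau,p)\ \ \forall\tau,p\}.$$

The cost in (2.5) is weakly* l.s.c. by Reshetnyak's theorem [4, Theorem 2.38], applied after extending the integrand by $+\infty$ for $\tau\notin\Gamma^k$, $p\ne0$. It also dominates $c|m|(\Gamma^k)$. Its sublevel sets are therefore weakly* compact, and so are those of $\Phi_x$.

Being sublinear and weakly* l.s.c., $\Phi_x$ is the supremum of its weakly* continuous linear minorants. Now $\xi$ defines such a minorant if and only if $\int\xi(\tau):dm\le\int h_\infty(x,\tau,dm)$ for all $m$, that is, if and only if $\xi\in\mathcal S$. Hence

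$$\Phi_x(\mu)=\sup_{\xi\in\mathcal S}\sum_i\int\xi_i\cdot d\mu_i.\tag{2.11}$$

If $\psi\in\mathcal K_x$, then $\psi^x\in\mathcal S$. Conversely, fix $\xi\in\mathcal S$, $t\in\Gamma^k$, $0<\theta<1$, and $\varepsilon>0$. By Lemma 2.3, the function $\gamma(\tau)=h^*(x,\tau,\theta\xi(\tau))$ is finite and upper semicontinuous on $\Gamma^k$. So for large $L$,

$$\gamma(\tau)\le\gamma(t)+\varepsilon+L\sum_i|\tau_i-t_i|\qquad\forall\tau.$$

Consequently

$$\psi_i^x=\theta\xi_i,\qquad\psi_i^t(\tau_i)=\frac{\gamma(t)+\varepsilon}k+L|\tau_i-t_i|$$

defines an element of $\mathcal K_x$. Together with (2.11), this gives the first identity.

The same $\psi$ satisfies $\ell_\psi(t,p)\ge\theta\big(\xi(t):p-h^*(x,t,\xi(t))\big)-\varepsilon$. Using (2.2) for the opposite inequality, we obtain

$$\sup_{\psi\in\mathcal K_x}\ell_\psi(t,p)=\sup_{q\in S}\{q:p-h^*(x,t,q)\},\qquad S=\{\xi(t):\xi\in\mathcal S\}.$$

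The set $S$ is convex, and its support function is $\rho(x,t,\cdot)$ by (2.11). Both $S$ and the domain of $h^*(x,t,\cdot)$ contain the ball $|q|\le c$. The conjugate of the sum of $h^*(x,t,\cdot)$ and the indicator function of $S$ is therefore the infimal convolution of their conjugates [15, Theorem 16.4]. This is $\hat h(x,t,\cdot)$. ∎

#### 2.3.3. Exactness

*Proof of Theorem 2.1.* Apply Lemma 2.4 to (2.4) with $\sigma=dx+|D^\perp u|$. The three terms of (2.4) are carried by disjoint Borel sets. On each of these sets the pointwise supremum is given by Lemma 2.5. ∎

*Proof of Theorem 2.2.* (a) If $\rho=h_\infty$, then $\hat h=h$ by (2.1).

(b) We first show that $\rho$ is upper semicontinuous. Let $m$ be admissible in the definition of $\rho(x,t,p)$. Let $T(\tau)$ be the projection of $\tau+t'-t$ onto $\Gamma^k$. Since $T$ acts coordinatewise and $T(t)=t'$, the measure $T_\#m+(p'-p)\delta_{t'}$ is admissible for $(t',p')$. Hence

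$$\rho(x',t',p')\le\int h_\infty(x',T(\tau),dm(\tau))+h_\infty(x',t',p'-p).$$

By continuity of $h_\infty$, the right-hand side tends to the cost of $m$ as $(x',t',p')\to(x,t,p)$.

Now let $\rho<h_\infty$ at $(x,t,p)$. Then $h>M+\rho$ at $(x,t,\lambda p)$ for large $\lambda$. The set $\{h>M+\rho\}$ is relatively open, so it contains a point $(\bar x,\bar t,\bar p)$ with $\bar t\in(0,1)^k$.

Choose a smooth $u:\Omega\to\Gamma^k$ with $u(\bar x)=\bar t$, $\nabla u(\bar x)=\bar p$, and $u-\bar t$ compactly supported. Then $E(u)<\infty$, since $h\le M+h_\infty$. Along $u$ we have $\hat h\le h$, with strict inequality near $\bar x$. Theorem 2.1 gives $\mathcal E(\mathbf 1_u)<E(u)$.

(c) Jensen's inequality gives $\Phi_x(\mu)\ge h_\infty\big(x,(\mu_i(\Gamma))_i\big)$. In particular $\rho=h_\infty$. For $\mu=\mu^{u,x}$ the lower bound is $h_\infty(x,\nu_u\otimes(u^+-u^-))$. It is attained when $m$ is $\nu_u\otimes(u^+-u^-)$ times the uniform probability measure on the segment $[u^-,u^+]$. Thus (2.7) becomes (2.8).

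(d) Suppose that $p_j=0$ and that $t'$ differs from $t$ only in the $j$th coordinate. Then $p\,\delta_{t'}$ is admissible for $(t,p)$, so $\rho(x,t,p)\le h_\infty(x,t',p)$. If $\rho=h_\infty$, exchanging $t$ and $t'$ gives (2.9).

Conversely, assume (2.9). Fix $t$ and a matrix $q$ with $q:p'\le h_\infty(x,t,p')$ for all $p'$. For $\tau\in\Gamma^k$ let $I(\tau)=\{i:\tau_i=t_i\}$. For every $p'$,

$$q^{I(\tau)}:p'=q:p'^{\,I(\tau)}\le h_\infty(x,t,p'^{\,I(\tau)})=h_\infty(x,\tau,p'^{\,I(\tau)})\le h_\infty(x,\tau,p').$$

If $m$ is admissible for $(t,p)$, it follows that

$$q:p=\sum_iq_i\cdot m_i(\{\tau_i=t_i\})=\int q^{I(\tau)}:dm(\tau)\le\int h_\infty(x,\tau,dm).$$

Taking the supremum over $q$ and the infimum over $m$ yields $h_\infty\le\rho$. ∎

## 3. Tightness of the relaxation

### 3.1. The decoupling constant

Exactness alone does not compare the two minima, since minimizers of $\mathcal E$ need not be binary. In this section

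$$h(x,t,p)=f(x,p)+\sum_{i=1}^kg_i(x,t_i),\tag{3.1}$$

where $f$ satisfies (H) and the $g_i$ are nonnegative, bounded, and l.s.c. No convexity of the $g_i$ is required. Section 4.5 shows why separability of the data term is assumed.

We define $E$ on $BV$ by (2.8), and we write $R$ and $\mathcal R$ for $E$ and $\mathcal E$ in the case $g_i=0$. By Theorem 2.2(c), $R(u)=\mathcal R(\mathbf 1_u)$. Also $R(u)\ge c|Du|(\Omega)-M|\Omega|$. Hence $R$, extended by $+\infty$ outside $BV$, is l.s.c. in $L^1(\Omega;\Gamma^k)$ and has compact sublevel sets.

For a random matrix $P=(P_1,\dots,P_k)$, let $\tilde P$ be a random matrix with *independent* columns such that $\tilde P_i$ has the law of $P_i$. For $f:\mathbb R^{d\times k}\to[0,\infty]$ define

$$\kappa(f)=\inf\big\{C\ge1:\ \mathbb E[f(\tilde P)]\le C\,\mathbb E[f(P)]\ \text{ for all finitely valued }P\big\}\in[1,\infty].\tag{3.2}$$

For $v\in\mathcal D$ and $s\in(0,1)^k$, we threshold each channel at its own level:

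$$u^s=(u_1^{s_1},\dots,u_k^{s_k}),\qquad u_i^{s_i}(x)=\big|\{t\in\Gamma:\ v_i(x,t)>s_i\}\big|.$$

Then $v=\int\mathbf 1_{u^s}\,ds$, and $u^s\in BV$ for almost every $s$ by the coarea formula.

**Theorem 3.1.** *Let $h$ be as in (3.1), and suppose that $\kappa:=\sup_x\kappa(f(x,\cdot))<\infty$. For every $v\in\mathcal D$,*

$$\mathcal E(v)\le\int_{(0,1)^k}E(u^s)\,ds\le\kappa\,\mathcal E(v).\tag{3.3}$$

*In particular, $\inf\mathcal E\le\inf E\le\kappa\inf\mathcal E$.*

**Theorem 3.2.** *Let $f:\mathbb R^{d\times k}\to[0,\infty)$ satisfy (H), and let $1\le C<\kappa(f)$. On every nonempty $\Omega$ of sufficiently small diameter there are Lipschitz functions $g_i\ge0$ such that*

$$\inf E>C\,\inf\mathcal E.$$

*If $f$ is even in each column of $p$, no restriction on the diameter is needed.*

Theorem 3.2 concerns the two infima, so it rules out a better guarantee for any rounding procedure.

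Let $\overline{\mathcal R}$ be the closed convex envelope of the regularizer. It is the supremum of all $L^1$-continuous affine functionals $\Lambda$ with $\Lambda(\mathbf 1_u)\le R(u)$ for all $u$.

**Corollary 3.3.** *Let $f:\mathbb R^{d\times k}\to[0,\infty)$ satisfy (H). Then $\mathcal R\le\overline{\mathcal R}$, and $\kappa(f)$ is the infimum of all $C\ge1$ such that $\overline{\mathcal R}\le C\mathcal R$ on $\mathcal D$ for every $\Omega$. Moreover, $\mathcal R=\overline{\mathcal R}$ for every $\Omega$ if and only if $f$ is separable, that is, $f(p)=\sum_if_i(p_i)$.*

### 3.2. The upper bound

Let $A=\{1,\dots,N\}$, and let $\mathcal K_x^A$ be the set $\mathcal K_x$ for the Lagrangian $f$, with $\Gamma$ replaced by $A$. For vectors $b_{i,a}\in\mathbb R^d$ ($1\le i\le k$, $a\in A$) and $\alpha\in\{0,1\}$ set

$$H_x(b,\alpha)=\sup_{\psi\in\mathcal K_x^A}\frac1N\sum_{i,a}\big(\psi_i^x(a)\cdot b_{i,a}-\alpha\,\psi_i^t(a)\big).$$

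For $\mathbf a\in A^k$ write $b^{\mathbf a}=(b_{1,a_1},\dots,b_{k,a_k})$.

**Lemma 3.4.** *With $\kappa$ as in Theorem 3.1,*

$$N^{-k}\sum_{\mathbf a}f(x,b^{\mathbf a})\le\kappa H_x(b,1),\qquad N^{-k}\sum_{\mathbf a}f_\infty(x,b^{\mathbf a})\le\kappa H_x(b,0).$$

*Proof.* We omit $x$. For $z=(y_{i,a},\omega_{i,a})\in(\mathbb R^d\times\mathbb R)^{kN}$, let $V(z)$ be the infimum of $\mathbb E[f(P)]$ over all finitely valued random pairs $(Z,P)\in A^k\times\mathbb R^{d\times k}$ such that

$$\mathbb P(Z_i=a)=\omega_{i,a},\qquad\mathbb E[P_i\chi_{\{Z_i=a\}}]=y_{i,a}\qquad\forall i,a.$$

We set $V(z)=+\infty$ if there is no such pair. The function $V$ is nonnegative and proper. It is convex, since the laws of admissible pairs can be mixed.

Suppose that all $\omega_{i,a}>0$, and let $(Z,P)$ be admissible. Take independent copies $(\tilde Z_i,\tilde P_i)$ of the pairs $(Z_i,P_i)$. Conditioning on $\tilde Z$ and applying Jensen's inequality gives

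$$I(z):=\sum_{\mathbf a}\Big(\prod_i\omega_{i,a_i}\Big)f\Big(\Big(\frac{y_{i,a_i}}{\omega_{i,a_i}}\Big)_i\Big)\le\mathbb E[f(\tilde P)]\le\kappa\,\mathbb E[f(P)].$$

Thus $I\le\kappa V$ where $\omega>0$, and $I$ is l.s.c. there. At $z_0=(b_{i,a}/N,1/N)_{i,a}$ we obtain

$$I(z_0)\le\kappa\liminf_{z\to z_0}V(z)=\kappa V^{**}(z_0).$$

The number $V^{**}(z_0)$ is the supremum at $z_0$ of the affine minorants of $V$. The hyperplane $\sum_a\omega_{1,a}=1$ contains $z_0$ and the domain of $V$. On it, every affine function has the form

$$\sum_{i,a}\big(\psi_i^x(a)\cdot y_{i,a}-\psi_i^t(a)\,\omega_{i,a}\big).$$

If this function is a minorant of $V$, testing with a deterministic pair $(Z,P)=(\mathbf a,p)$ gives $\ell_\psi(\mathbf a,p)\le f(p)$. So $\psi\in\mathcal K^A$ and $V^{**}(z_0)\le H(b,1)$. This proves the first inequality.

Averaging the constraint at $p=0$ over $\mathbf a$ gives $H(0,1)\le M$. Hence $H(\lambda b,1)\le\lambda H(b,0)+M$. Apply the first inequality to $\lambda b$, divide by $\lambda$, and let $\lambda\to\infty$ to obtain the second. ∎

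*Proof of Theorem 3.1.* The first inequality in (3.3) follows from $Dv=\int D\mathbf 1_{u^s}\,ds$ and (2.8).

*Step 1: finitely many levels.* For $a\in A$ let $I_a=(\frac{a-1}N,\frac aN)$ and

$$v_{i,a}=\int_{I_a}\mathbf 1_{u_i^r}\,dr=\min\Big\{\Big(v_i-\frac{a-1}N\Big)^+,\frac1N\Big\},\qquad\bar u_{i,a}=N\int_{I_a}u_i^r\,dr.$$

The projection of the measure $Dv_{i,a}$ onto $\Omega$ is $\frac1N(D\bar u_{i,a},-dx)$. In particular $\bar u_{i,a}\in BV(\Omega)$.

Put $\sigma=dx+\sum_{i,a}|D^\perp\bar u_{i,a}|$, $b_{i,a}=dD\bar u_{i,a}/d\sigma$, and $\alpha=dx/d\sigma\in\{0,1\}$. Write $\bar u^{\mathbf a}=(\bar u_{i,a_i})_i$. By Lemma 3.4, and then by Lemma 2.4 for the finite set $A$,

$$N^{-k}\sum_{\mathbf a}R(\bar u^{\mathbf a})\le\kappa\int_\Omega H_x(b(x),\alpha(x))\,d\sigma=\kappa\sup_\psi\sum_{i,a}\int_{\Omega\times\Gamma}\psi_i(x,a)\cdot Dv_{i,a}.\tag{3.4}$$

Here $\psi$ is continuous with compact support, and $\psi(x,\cdot)\in\mathcal K_x^A$ for all $x$.

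*Step 2: from levels to values.* We have $Dv_i=\sum_aDv_{i,a}$, and the coarea formula [4, Theorem 3.40] gives $|Dv_i|=\sum_a|Dv_{i,a}|$. By the equality case of the Euclidean triangle inequality,

$$Dv_{i,a}=\beta_{i,a}Dv_i,\qquad\beta_{i,a}\ge0,\qquad\sum_a\beta_{i,a}=1,$$

with Borel functions $\beta_{i,a}$. Approximate $(\beta_{i,a})_a$ in $L^1(|Dv_i|)$ by continuous maps $(\beta'_{i,a})_a$ with values in the simplex. Given $\psi$ as in (3.4), set

$$\phi_i(x,t_i)=\sum_a\beta'_{i,a}(x,t_i)\,\psi_i(x,a).$$

This field is admissible for $\mathcal R$, because

$$\ell_{\phi(x)}(t,p)=\sum_{\mathbf a}\Big(\prod_i\beta'_{i,a_i}(x,t_i)\Big)\ell_{\psi(x)}(\mathbf a,p)\le f(x,p).$$

As $\beta'\to\beta$, the sum $\sum_i\int\phi_i\cdot Dv_i$ tends to the last sum in (3.4). Therefore

$$N^{-k}\sum_{\mathbf a}R(\bar u^{\mathbf a})\le\kappa\,\mathcal R(v).\tag{3.5}$$

*Step 3: passage to the limit.* Each map $r\mapsto u_i^r\in L^1(\Omega)$ is monotone, and hence continuous outside a countable set. For almost every $s$, let $\mathbf a_N(s)$ be defined by $s_i\in I_{a_i}$ for all $i$. Then $\bar u^{\mathbf a_N(s)}\to u^s$ in $L^1$ as $N\to\infty$.

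The left-hand side of (3.5) equals $\int R(\bar u^{\mathbf a_N(s)})\,ds$. Lower semicontinuity and Fatou's lemma give

$$\int R(u^s)\,ds\le\kappa\,\mathcal R(v).\tag{3.6}$$

*Step 4: the data term.* Let

$$G(v)=\sum_i\int_0^1\!\!\int_\Omega g_i(x,u_i^r(x))\,dx\,dr=-\sum_i\int g_i\,D_tv_i.$$

Suppose that $\phi$ is admissible for $\mathcal R$, and that $\gamma_i\in C_c(\Omega\times\Gamma)$ satisfy $0\le\gamma_i\le g_i$. Then $(\phi_i^x,\phi_i^t-\gamma_i)_i$ is admissible for $\mathcal E$. Letting $\gamma_i\uparrow g_i$, we find

$$\mathcal R(v)+G(v)\le\mathcal E(v).\tag{3.7}$$

Since $G\ge0$ and $\kappa\ge1$, (3.6) and (3.7) imply (3.3). ∎

### 3.3. The lower bound

The data term will confine each channel to finitely many oscillating graphs. The relaxation can correlate the gradients of these graphs anew at every point. A map with finite energy cannot switch between graphs that often. If the channels oscillate on separated scales, as in reiterated homogenization [3], the gradients of such a map become asymptotically independent.

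We use the scalar case of the theorem of Kinderlehrer and Pedregal [9]. *If $\beta$ is a compactly supported probability measure on $\mathbb R^d$ with barycenter $\bar\beta$, there is a bounded sequence $w_j$ in $W_0^{1,\infty}((0,1)^d)$ such that the distributions of $\bar\beta+\nabla w_j$ converge weakly to $\beta$.* Their Jensen condition is automatic here, because quasiconvexity is convexity for scalar functions. By periodic extension and mollification, the $w_j$ may be replaced by smooth functions on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, still with uniformly bounded gradients.

*Proof of Theorem 3.2.* *Step 1: the profiles.* Choose a finitely valued $P$ with $\mathbb E[f(\tilde P)]>C\,\mathbb E[f(P)]$, and let $\bar p=\mathbb E[P]$.

By the result just quoted, there are smooth periodic functions $w_i$ such that the distribution of $W_i=\bar p_i+\nabla w_i$ is arbitrarily close to the law of $P_i$, with a fixed bound on $|W_i|$. For each $i$, couple $P_i$ with a uniformly distributed $Z_i\in\mathbb T^d$ so that $\mathbb E|W_i(Z_i)-P_i|$ is small. Realize these couplings on one probability space by drawing the $Z_i$ conditionally on $P$. Put

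$$F(z_1,\dots,z_k)=f(W_1(z_1),\dots,W_k(z_k)),\qquad\bar F=\int_{(\mathbb T^d)^k}F\,dz.$$

As $f$ is locally Lipschitz, $\mathbb E[F(Z)]$ is close to $\mathbb E[f(P)]$ and $\bar F$ is close to $\mathbb E[f(\tilde P)]$. We fix the $w_i$ so that $\bar F>C\,\mathbb E[F(Z)]$. We then fix $N$ so large that

$$\bar F>C\big(\mathbb E[F(Z)]+\delta\big),\tag{3.8}$$

where $\delta$ bounds the change of $F$ when each scalar coordinate moves by at most $1/N$.

*Step 2: the data term.* Let $Y=(\frac1N\mathbb Z/\mathbb Z)^d\subset\mathbb T^d$. Choose distinct numbers $c_y\in(\frac13,\frac23)$ for $y\in Y$, and a point $x_0\in\Omega$.

In general, assume $|\bar p|\operatorname{diam}\Omega\le\frac14$ and let $T(r)=r$. If $f$ is even in each column, let $\Omega$ be arbitrary and take $T(r)=\operatorname{dist}(r,\frac12\mathbb Z)$. For $n\in\mathbb N$ define

$$u_{i,y}^n(x)=c_y+T\big(\bar p_i\cdot(x-x_0)+n^{-i}w_i(n^ix+y)\big).$$

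For large $n$ these Lipschitz functions take values in $\Gamma$. Almost everywhere $\nabla u_{i,y}^n=\pm W_i(n^ix+y)$, and the minus sign can occur only in the even case. In both cases, for all $\mathbf y\in Y^k$,

$$f\big((\nabla u_{i,y_i}^n(x))_i\big)=F\big((n^ix+y_i)_i\big)\qquad\text{a.e.}\tag{3.9}$$

With a parameter $\lambda>0$, set

$$g_i(x,t_i)=\lambda\min_{y\in Y}|t_i-u_{i,y}^n(x)|.$$

*Step 3: the relaxed energy.* Let $v_i=N^{-d}\sum_y\mathbf 1_{u_{i,y}^n}$. For fixed $x$, let $Y_i(x)\in Y$ be obtained by rounding each coordinate of $Z_i-n^ix$ down to the grid. Each $Y_i(x)$ is uniformly distributed on $Y$.

Let $\phi\in\mathcal K$. We use (2.4), the vanishing of $g_i$ on the graphs, and (3.9) to get

$$\begin{aligned}\sum_i\int\phi_i\cdot Dv_i&=\int_\Omega\mathbb E\Big[\ell_{\phi(x)}\Big(\big(u_{i,Y_i(x)}^n(x)\big)_i,\big((\nabla u_{i,Y_i(x)}^n)(x)\big)_i\Big)\Big]dx\\&\le\int_\Omega\mathbb E\big[F\big((n^ix+Y_i(x))_i\big)\big]\,dx.\end{aligned}$$

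Each coordinate of $n^ix+Y_i(x)$ is within $1/N$ of that of $Z_i$. So for all large $n$ and all $\lambda$,

$$\inf\mathcal E\le|\Omega|\big(\mathbb E[F(Z)]+\delta\big).\tag{3.10}$$

*Step 4: the original energy.* Let $e_n$ be the infimum of $R(U)$ over all $U\in BV(\Omega;\Gamma^k)$ such that $U_i(x)\in\{u_{i,y}^n(x):y\in Y\}$ almost everywhere, for each $i$. By (3.9), $e_n\le|\Omega|\max F$.

For fixed $n$ we have $\inf E\le e_n$. As $\lambda\to\infty$, almost minimizers of $E$ therefore converge in $L^1$, along a subsequence, to a map satisfying these constraints. By lower semicontinuity of $R$,

$$\lim_{\lambda\to\infty}\inf E=e_n.\tag{3.11}$$

We claim that $\liminf_ne_n\ge|\Omega|\bar F$. Choose competitors $U^n$ with $R(U^n)\le e_n+1/n$, and write $U_i^n(x)=u_{i,y_i^n(x)}^n(x)$. They are bounded in $BV$. Pass to a subsequence which realizes the lower limit and converges almost everywhere.

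The differences $U_i^n(x)-T(\bar p_i\cdot(x-x_0))-c_{y_i^n(x)}$ tend to zero uniformly, and the numbers $c_y$ are distinct. Hence, for almost every $x$, the index $\mathbf y^n(x)\in Y^k$ is eventually equal to some $\mathbf y(x)$.

Approximate gradients of two $BV$ functions agree almost everywhere on the set where the functions agree [4, Proposition 3.73]. Dropping the singular part of $R$ and using (3.9), we get

$$R(U^n)\ge\int_\Omega F\big((n^ix+y_i^n(x))_i\big)\,dx=\sum_{\mathbf z\in Y^k}\int_{\{x:\,\mathbf y(x)=\mathbf z\}}F\big((n^ix+z_i)_i\big)\,dx+o(1).$$

For each $\mathbf z$, the functions $x\mapsto F((n^ix+z_i)_i)$ converge weakly* in $L^\infty$ to $\bar F$. Indeed, by uniform approximation it suffices to consider characters of $(\mathbb T^d)^k$. If $(\xi_1,\dots,\xi_k)\in(\mathbb Z^d)^k$ is nonzero, then $|\sum_in^i\xi_i|\to\infty$, and the Riemann–Lebesgue lemma applies. This proves the claim.

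By (3.8) and (3.11), choosing first $n$ and then $\lambda$ large gives

$$\inf E>C|\Omega|\big(\mathbb E[F(Z)]+\delta\big).$$

Together with (3.10), this proves the theorem. ∎

### 3.4. Comparison with the convex envelope

*Proof of Corollary 3.3.* The functional $\mathcal R$ is exact and is a supremum of continuous affine functionals, so $\mathcal R\le\overline{\mathcal R}$. If $\kappa(f)<\infty$, then (3.6) gives

$$\overline{\mathcal R}(v)\le\int R(u^s)\,ds\le\kappa(f)\,\mathcal R(v).$$

Suppose that $\overline{\mathcal R}\le C\mathcal R$ on every domain, with $1\le C<\kappa(f)$. Take $\Omega$ and $g_i$ from Theorem 3.2. Since the $g_i$ are Lipschitz, an integration by parts in $t$ shows that $G$ is affine and $L^1$-continuous. Moreover, $\inf E-G(\mathbf 1_u)\le R(u)$ for all $u$. Hence $\inf E-G\le\overline{\mathcal R}\le C\mathcal R$. By (3.7), $\inf E\le C\,\mathcal E(v)$ for all $v$, which is a contradiction.

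It remains to show that $\kappa(f)=1$ only for separable $f$; the converse is immediate. Let $P=q+p$ with probability $\varepsilon$, and $P=q$ otherwise. Expanding $\mathbb E[f(\tilde P)]\le\mathbb E[f(P)]$ to first order in $\varepsilon$ gives

$$\sum_i\big(f(q+p^{\{i\}})-f(q)\big)\le f(q+p)-f(q).$$

If only the columns $i\ne j$ of $p$ are nonzero, this reads

$$f(q+p^{\{i,j\}})-f(q+p^{\{i\}})-f(q+p^{\{j\}})+f(q)\ge0.$$

Replacing $(q,p_i)$ by $(q+p^{\{i\}},-p_i)$ changes the sign of the left-hand side. All these mixed differences therefore vanish, and $f(p)=f(0)+\sum_i(f(p^{\{i\}})-f(0))$. ∎

## 4. Special cases

### 4.1. Value-dependent total variations

Let $a$ and $a_1,\dots,a_k$ be continuous and bounded below by a positive constant, and let $g\ge0$ be bounded and l.s.c. By Theorem 2.2(a), (b), and (d), the relaxation of

$$h=a(x,t)|p|+g(x,t)$$

is exact on $W^{1,1}$ if and only if $a$ does not depend on $t$. In contrast, the relaxation of

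$$h=\Big(\sum_ia_i(x,t_i)^2|p_i|^2\Big)^{1/2}+g(x,t)$$

is always exact on $W^{1,1}$. By Theorem 2.2(c), so is the relaxation of $a(x,t)|p|^\alpha+g(x,t)$ for every $\alpha>1$.

### 4.2. Total variation for general norms

**Proposition 4.1.** *Let $f$ be finite, with $f(0)=0$ and $0<f(p)\le\sum_if(p^{\{i\}})$ for $p\ne0$. Then*

$$\kappa(f)=\sup_{p\ne0}\frac{\sum_if(p^{\{i\}})}{f(p)}.\tag{4.1}$$

*Proof.* We have $\mathbb E[f(\tilde P)]\le\sum_i\mathbb E[f(\tilde P^{\{i\}})]=\sum_i\mathbb E[f(P^{\{i\}})]$, which gives "$\le$". For the converse, let $P=p$ with probability $\varepsilon$ and $P=0$ otherwise. Then $\mathbb E[f(P)]=\varepsilon f(p)$ and $\mathbb E[f(\tilde P)]=\varepsilon\sum_if(p^{\{i\}})+O(\varepsilon^2)$. ∎

This applies to every norm. For $f=(\sum_i|p_i|^\alpha)^{1/\alpha}$ with $\alpha\ge1$, Hölder's inequality gives $\kappa=k^{1-1/\alpha}$. In particular, $\kappa=\sqrt k$ for the isotropic total variation.

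For the spectral norm $\|p\|$, which defines the total variation $TV_J$ of [7], we have

$$\sum_i|p_i|\le\sqrt k\,|p|\le\sqrt{k\min(d,k)}\,\|p\|.$$

Equality holds for orthonormal columns if $k\le d$, and for a tight frame of unit vectors if $k>d$. Hence $\kappa=\sqrt{k\min(d,k)}$, which is $\sqrt6$ for planar color images.

In these cases the upper bound also follows by comparison with the separable regularizer $\sum_if(p^{\{i\}})$. Theorem 3.2 shows that this bound cannot be improved on any domain.

### 4.3. Huber-TV and subquadratic growth

Let $f(p)=\Psi(|p|^2)$ be convex, with $\Psi$ concave and increasing and $\Psi(0)=0$. Then $\Psi$ is subadditive, and (4.1) together with Jensen's inequality gives

$$\kappa(f)=\sup_{z>0}\frac{k\,\Psi(z/k)}{\Psi(z)}.$$

For $f=|p|^\alpha$ with $1\le\alpha\le2$ this equals $k^{1-\alpha/2}$.

Now let $f=\varphi(|p|)$, where the Huber function $\varphi(r)$ equals $r^2/(2\varepsilon)$ for $r\le\varepsilon$ and $r-\varepsilon/2$ otherwise. Convexity gives $k\varphi(r/\sqrt k)\le\sqrt k\,\varphi(r)$, and the ratio of the two sides tends to $1$ as $r\to\infty$. Thus $\kappa=\sqrt k$ for every $\varepsilon>0$.

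### 4.4. Superquadratic growth

For $f=|p|^\alpha$ with $\alpha>2$, comparison with $\sum_i|p_i|^\alpha$ gives only the factor $k^{\alpha/2-1}$. The true constant is bounded in $k$.

**Proposition 4.2.** *Let $f=|p|^\alpha$ with $\alpha\ge2$. Let $B_k$ be binomial with parameters $k$ and $1/k$, and let $\Pi$ be Poisson with mean $1$. Then*

$$\mathbb E[B_k^{\alpha/2}]\le\kappa(f)\le\mathbb E[\Pi^{\alpha/2}].$$

*In particular, $\kappa(f)\to\mathbb E[\Pi^{\alpha/2}]$ as $k\to\infty$. For $\alpha=4$ one has $\kappa(f)=2-1/k$.*

*Proof.* Makarychev and Sviridenko [13, Theorem 1.2] proved the following. If $r\ge1$, the $Q_i$ are nonnegative random variables, and the $\tilde Q_i$ are independent with the same individual laws, then

$$\mathbb E\Big[\Big(\sum_i\tilde Q_i\Big)^r\Big]\le\mathbb E[\Pi^r]\;\mathbb E\Big[\Big(\sum_iQ_i\Big)^r\Big].$$

Taking $Q_i=|P_i|^2$ gives the upper bound.

For the lower bound we use their extremal example. Let $P$ have one nonzero column, a fixed unit vector, in a uniformly random position. Then $|P|=1$, and $|\tilde P|^2$ has the law of $B_k$. The limit follows from Fatou's lemma, since $B_k\to\Pi$ in law.

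For $\alpha=4$, put $S=\sum_iQ_i$. Then

$$\mathbb E\Big[\Big(\sum_i\tilde Q_i\Big)^2\Big]=\sum_i\mathbb E[Q_i^2]+\sum_{i\ne j}\mathbb E[Q_i]\,\mathbb E[Q_j]\le\mathbb E[S^2]+\Big(1-\frac1k\Big)\mathbb E[S]^2.$$

This is at most $(2-1/k)\,\mathbb E[S^2]$, and $\mathbb E[B_k^2]=2-1/k$. ∎

### 4.5. Nonseparable data terms

Theorem 3.1 fails, with any finite constant, for general data terms. Let $\Omega$ be connected, $k=2$, and $f=|p|$. Take nonzero functions $\eta_1,\eta_2\ge0$ in $C_c(\Omega)$ with disjoint supports, and set

$$g(x,t)=\eta_1(x)|t_1-t_2|+\eta_2(x)\operatorname{dist}\big(t,\{(0,1),(1,0)\}\big).$$

Let $v_1=v_2=\frac12$ on $\Omega\times(0,1)$. The constraint at $p=0$ yields

$$\mathcal E(v)\le\frac12\int_\Omega\min\{g(x,0,0)+g(x,1,1),\ g(x,0,1)+g(x,1,0)\}\,dx=0.$$

On the other hand, $E$ attains its minimum. A map of zero energy would be constant, and no constant makes both parts of $g$ vanish. Hence $\inf\mathcal E=0<\inf E$.

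## 5. Conclusion

Under (H), the value of the channelwise relaxation on subgraphs is given by (2.7), and any loss of exactness comes from the dependence of the recession function on the values of $u$. For separable data terms and finite, convex, coercive regularizers $f(p)$, the worst gap between the original and the relaxed problem is exactly the decoupling constant of $f$. Independent thresholding of the channels achieves this guarantee.
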